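# An Entropy Threshold for the Completeness of Piecewise Affine Lifted Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspeel and Ozay ordered Koopman-like lifted systems by simulation. This paper asks how closely lifted systems can approach a nonlinear system in that preorder. We consider lifted dynamics that are affine in the state on $K$ convex cells of the lifted space, with matrices that may depend on the input. Such a model is *$\varepsilon$-tight* if it simulates the system and, after some positive inflation of its disturbances, is still simulated by the system perturbed by $\varepsilon$.

For a continuous self-map of a compact convex set with topological entropy $h$, tight models exist for every $\varepsilon$ if $K>e^h$. If $K<e^h$, none exists for small $\varepsilon$, in any lifting dimension. For $C^1$ control systems on a compact convex invariant set, $K>e^H$ suffices, where $H$ is the maximal rate of volume expansion. Under controllability and curvature assumptions, $K\ge e^H$ is necessary when $H$ is computed over interior inputs. Finally, every polynomial control system on a compact convex domain has an $\varepsilon$-tight model with polylogarithmically many modes and dimension $\exp(O((\log\log 1/\varepsilon)^3))$. Without lifting, $\Omega(\varepsilon^{-1/2})$ modes are needed unless the dynamics is affine in the state.

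**Keywords:** Nonlinear control, Simulation relation, Koopman operator, Hybridization, Entropy.

## 1. Introduction

There are two standard ways to replace nonlinear dynamics by affine dynamics with a bounded disturbance. Hybridization partitions the state space (Asarin et al., 2007). Koopman over-approximations and approximate immersions add observables to the state (Balim et al., 2023; Wang et al., 2023). Aspeel and Ozay (2024) placed both in one simulation preorder and proved it *sound*: a policy that is correct for a simulating model is correct for the system. They also noted that lifting and partitioning can be combined.

Soundness does not say whether a suitable policy can be found on some lifted model. For finite abstractions, Liu (2017) settled this *completeness* question by placing a finite model between the system and any small perturbation of it. The construction grids the state space. For a single affine mode, several obstructions are known. Multiple limit sets obstruct continuous one-to-one linear immersions (Liu et al., 2023), and exact linear embeddings with inputs force a special structure (Shang et al., 2026; Heeg and Worthmann, 2026). Lifted models with discrete modes have also been studied (Sankaranarayanan, 2016; Bakker et al., 2020). To our knowledge, it was not known how much of a partition can be replaced by lifting.

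*Contribution:* Let $K^*$ be the least number of modes that allows arbitrarily tight lifted models, in the sense of Definitions 3 and 4.

1. For a continuous autonomous system on a compact convex invariant set, $e^h\le K^*\le\lfloor e^h\rfloor+1$ (Theorem 1). This determines $K^*$ unless $e^h$ is an integer. The lower bound covers all bounded lifting functions, and the upper bound uses polynomial ones.
2. For $C^1$ systems with inputs on such a set, the upper bound holds with the expansion rate $H$ in place of $h$. Under controllability and curvature assumptions, so does the lower bound, with $H$ computed over interior inputs (Theorem 2).
3. For polynomial control systems, with no stability or invariance assumption, tight models of total size $\exp(O((\log\log 1/\varepsilon)^3))$ exist (Theorem 3). In general, neither lifting nor partitioning achieves this alone.

The proofs treat the mode sequence as a communication channel. The rates $h$ and $H$ are known as data-rate limits for state estimation of autonomous systems (Savkin, 2006; Matveev and Pogromsky, 2016, 2019), and our codes adapt the ones used there. Those theorems do not directly bound the number of modes, because a lifted state and its disturbance can carry unlimited information. Indeed, the lower bound is false without the inflation margin (Section 6).

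We also borrow the volume argument of Nair et al. (2004), finite-window approximations of behaviors (Moor and Raisch, 1999), state-affine realization on a space of observables (Sontag, 1979), and zooming quantizers (Brockett and Liberzon, 2000). Our convexity argument is related to entropy bounds for piecewise affine maps (Kruglikov and Rypdal, 2006) and to the midpoint lemma of Lubin et al. (2022).

*Notation:* $|\cdot|$ is the maximum norm, $\mathbb B$ is its closed unit ball, and $\oplus$ is the Minkowski sum. We write $[1;K]=\{1,\dots,K\}$. The state reached from $x$ after $t$ steps under the inputs $\mathbf u$ is $f^t_{\mathbf u}(x)$, and $Df^t_{\mathbf u}(x)$ is its Jacobian in $x$. For a square matrix $M$ with singular values $\sigma_i$, let $\det^+M=\prod_i\max(1,\sigma_i)$.

## 2. Background on Lifted Systems and Simulations

Throughout, $\mathcal S=(X,U,f)$ is the system $x_{t+1}=f(x_t,u_t)$. The set $X\subset\mathbb R^n$ is compact and convex, $U\subset\mathbb R^m$ is compact, both are nonempty, and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous. We call $X$ *invariant* if $f(X\times U)\subseteq X$. Let
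$$\omega(r)=\max\{|f(x,u)-f(x',u)| : x\in X,\ |x-x'|\le r,\ u\in U\}.$$

The next two definitions are those of Aspeel and Ozay (2024), for dynamics with nonempty values. Their condition on blocking states is then vacuous.

**Definition 1.** A *lifted system* $\mathsf L$ of dimension $N$ consists of a lifting $\psi:\mathbb R^n\to\mathbb R^N$, a set-valued dynamics $F:\mathbb R^N\times U\rightrightarrows\mathbb R^N$, and an output map $g:\mathbb R^N\to\mathbb R^n$ with $g\circ\psi=\mathrm{id}$. It is *unlifted* if $\psi=g=\mathrm{id}$, as is the case for $\mathcal S$.

**Definition 2.** $\mathsf L_2$ *simulates* $\mathsf L_1$, written $\mathsf L_1\preceq\mathsf L_2$, if there is a map $\rho:\mathbb R^{N_2}\rightrightarrows\mathbb R^{N_1}$ such that, for all $x\in X$, $u\in U$ and $z\in\mathbb R^{N_2}$,
$$\psi_1(x)\in\rho(\psi_2(x)),\tag{1a}$$
$$F_1(\rho(z),u)\subseteq\rho(F_2(z,u))\quad\text{if }g_2(z)\in X,\tag{1b}$$
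$$g_1(\rho(z))\subseteq\{g_2(z)\}.\tag{1c}$$

Aspeel and Ozay prove that $\preceq$ is a preorder. They also prove that if $\mathsf L_1\preceq\mathsf L_2$, then any output-feedback policy that enforces a specification on $\mathsf L_2$ enforces it on $\mathsf L_1$.

A *path* of $\mathsf L$ is a sequence $y_0,\dots,y_T$, together with inputs $u_0,\dots,u_{T-1}$, such that $y_0\in\psi(X)$ and, for $t<T$, $g(y_t)\in X$ and $y_{t+1}\in F(y_t,u_t)$. The *inflation* $\mathsf L^\eta$ has dynamics $F\oplus\eta\mathbb B$. In particular, $\mathcal S^\varepsilon$ is $\mathcal S$ with an additive disturbance of size $\varepsilon$. An *$\varepsilon$-trajectory* is a sequence satisfying $|x_{t+1}-f(x_t,u_t)|\le\varepsilon$.

**Lemma 1.**

(a) $\mathsf L\preceq\mathcal S^\varepsilon$ if and only if the output of every path of $\mathsf L$ is an $\varepsilon$-trajectory.

(b) $\mathcal S\preceq\mathsf L$ if and only if one can assign to every path $(x,u)$ of $\mathcal S$ a path $(y,u)$ of $\mathsf L$ with output $x$, in such a way that $y_t$ depends only on $(x_0,u_0,\dots,u_{t-1})$.

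*Proof.* (a) Given $\rho$, induction along a path using (1) gives $y_t\in\rho(g(y_t))$ and $g(y_{t+1})\in f(g(y_t),u_t)\oplus\varepsilon\mathbb B$. Conversely, let $\rho(x)$ be the set of states with output $x$ that lie on a path. This map satisfies (1).

(b) Given $\rho$, put $y_0=\psi(x_0)$. By (1), we can recursively choose $y_{t+1}\in F(y_t,u_t)$ with $x_{t+1}\in\rho(y_{t+1})$, and then $g(y_{t+1})=x_{t+1}$. Conversely, let $\rho(y)=\{g(y)\}$ if $y$ lies on an assigned path, and $\rho(y)=\emptyset$ otherwise. This map satisfies (1). ∎

We call the assigned path in (b) the *lift* of $(x,u)$.

## 3. Tight Lifted Systems

We first define the model class and the notion of accuracy (Subsection 3.1). We then give the construction used in all upper bounds (Subsection 3.2).

### 3.1 Modes and tightness

**Definition 3.** A lifted system has *$K$ modes* if $\psi$ is bounded on $X$, $g(y)=Cy$, and for each $u\in U$ there are disjoint convex cells $P_1(u),\dots,P_K(u)$ covering $C^{-1}[X]$ such that
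$$F(y,u)=A_k(u)y\oplus W_k(u)\qquad\text{for }y\in P_k(u),$$
where $W_k(u)$ is nonempty, bounded and convex. It is *regular* if, in addition:

- $\psi$ is polynomial and $C=[I\ \ 0]$;
- the cells do not depend on $u$ and are given by finitely many strict or weak linear inequalities;
- the sets $W_k(u)$ are translates of one box.

This class contains the affine and piecewise affine lifted systems of Aspeel and Ozay with convex cells, bounded liftings and bounded disturbances. It also contains bilinear and input-switched Koopman models. Section 6 explains why input-dependent matrices are allowed.

**Definition 4.** $\mathsf L$ is *$\varepsilon$-tight* if $\mathcal S\preceq\mathsf L$ and $\mathsf L^\eta\preceq\mathcal S^\varepsilon$ for some *margin* $\eta>0$. We write $K^*(\mathcal S)$ for the least $K$ such that an $\varepsilon$-tight system with $K$ modes exists for every $\varepsilon>0$. If there is no such $K$, then $K^*(\mathcal S)=\infty$.

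The dimension, the lifting and the margin may all depend on $\varepsilon$. Tightness gives $\mathcal S\preceq\mathsf L\preceq\mathcal S^\varepsilon$. Hence every policy that enforces a specification despite disturbances of size $\varepsilon$ enforces it on $\mathsf L$, and every policy that enforces it on $\mathsf L$ enforces it on $\mathcal S$. This holds for all specifications at once, over an infinite horizon.

The lower bounds on $K^*$ rest on the following observation.

**Lemma 2.** Let $\mathsf L$ have $K$ modes and be $\varepsilon$-tight with margin $\eta$. Take paths $y_0,\dots,y_T$ of $\mathsf L$ that have the same inputs, the same modes at times $1,\dots,T-1$, and states at time $1$ within $\eta$ of each other. Then every convex combination of their outputs is an $\varepsilon$-trajectory on the times $1,\dots,T$.

*Proof.* Form the same combination $\bar y_1,\dots,\bar y_T$ of the states, and precede it by the initial state of one of the paths. The first transition is allowed in $\mathsf L^\eta$. The others are allowed because $X$, the cells and the sets $W_k(u)$ are convex. Now apply Lemma 1(a) to $\mathsf L^\eta$. ∎

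### 3.2 Constructing tight lifted systems

The idea is to lift a finite-memory observer of $\mathcal S$ instead of $\mathcal S$ itself.

A *machine* with $K$ symbols consists of:

- a state set $Q$ and an initialization $\iota:X\to Q$;
- transition maps $G_{k,u}:Q\to Q$ for $k\in[1;K]$ and $u\in U$;
- an estimate $e:Q\to\mathbb R^n$ with $e(\iota(x))=x$;
- a score vector $p:Q\to\mathbb R^K$.

A symbol $k$ is *optimal* at $q$ if $p_k(q)=\max_l p_l(q)$, and *admissible* if $p_k(q)\ge\max_l p_l(q)-2$. A *run* satisfies $q_0\in\iota(X)$ and $q_{t+1}=G_{k_t,u_t}(q_t)$, with $k_t$ admissible at $q_t$. An *observable of order $s\ge0$* is a component of $e$ or $p$ composed with $s$ arbitrary transition maps.

**Definition 5.** A machine has *rank* $N$ and *precision* $\delta>0$ if the following hold.

- **(M1)** The observables and the constants span a space of dimension $N+1$. For some $S$, all observables of order at least $S$ are constant. For every observable $\varphi$, the function $\varphi\circ\iota$ is continuous, and $u\mapsto\varphi(G_{k,u}(q))$ is bounded for all $k,q$. The function $p\circ\iota$ is polynomial.
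- **(M2)** If a run has $e(q_0),\dots,e(q_t)\in X\oplus3\delta\mathbb B$, then some $\xi$ satisfies $|\xi-e(q_t)|\le\delta$ and $|f(\xi,u_t)-e(q_{t+1})|\le\delta$.
- **(M3)** To every path $(x,u)$ of $\mathcal S$ one can assign a run from $\iota(x_0)$ with the same inputs and $|e(q_t)-x_t|\le\delta$. In this run, $k_t$ is optimal and depends only on $(x_0,u_0,\dots,u_{t-1})$, and $k_0$ is the smallest optimal symbol.

**Proposition 1.** A machine with $K$ symbols, rank $N$ and precision $\delta$ yields a regular lifted system with $K$ modes and dimension $n+K+N$ that is $(4\delta+\omega(4\delta))$-tight.

*Proof.* Choose $\phi:Q\to\mathbb R^N$ whose components, together with $1$, form a basis of the space in (M1). This space is closed under composition with the transition maps, so
$$\phi\circ G_{k,u}=\hat A_k(u)\phi+b_k(u).\tag{2}$$
There are also affine maps $E,P$ with $e=E\circ\phi$ and $p=P\circ\phi$.

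Evaluate (2) at $N+1$ states where the vectors $(1,\phi(q))$ are linearly independent. This shows that $\hat A_k(u)$ is bounded in $u$. Moreover, $\phi$ composed with any $S$ transitions is constant, so every product of $S$ of these matrices vanishes.

The lifted state is $y=(x,\theta,z)\in\mathbb R^n\times\mathbb R^K\times\mathbb R^N$. Its mode $k$ is the smallest index that maximizes $\theta_k$. Writing $\hat z=\hat A_k(u)z+b_k(u)$, define the dynamics by
$$x^+\in E(\hat z)\oplus2\delta\mathbb B,\qquad\theta^+\in P(\hat z)\oplus[0,1]^K,\qquad z^+=\hat z.$$
Let $\psi(x)=(x,p(\iota(x)),\tilde\phi(x))$, where $\tilde\phi$ is a polynomial within $\eta$ of $\phi\circ\iota$ on $X$. This defines a regular system $\mathsf L$.

Take a path of $\mathsf L^\eta$, and drive the machine from $\iota(x_0)$ with its modes and inputs. By (2) and the vanishing of long products, $|z_t-\phi(q_t)|\le c\eta$, where $c$ does not depend on $\eta$, $t$ or the path. Let $\hat z_t$ be the value of $\hat z$ in the transition to time $t$. Fix $\eta$ so small that, for all paths and all $t\ge1$,
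$$|E(\hat z_t)-e(q_t)|+\eta\le\delta,\qquad|P(\hat z_t)-p(q_t)|+\eta\le\tfrac14.\tag{3}$$

Then $|x_t-e(q_t)|\le3\delta$, and each component of $\theta_t-p(q_t)$ lies in $[-\frac14,\frac54]$. Both facts also hold at $t=0$. So every mode is admissible, and $(q_t)$ is a run. By (M2),
$$|x_{t+1}-f(x_t,u_t)|\le3\delta+\delta+\omega(4\delta).$$
Lemma 1(a) gives $\mathsf L^\eta\preceq\mathcal S^{4\delta+\omega(4\delta)}$.

Conversely, take a path of $\mathcal S$ and its run from (M3). The initial mode is $k_0$. For $t\ge1$, (3) gives $|x_t-E(\hat z_t)|\le2\delta$, so the disturbance can produce the output $x_t$ exactly. Let it also add the $k_t$-th unit vector to $P(\hat z_t)$. Since $k_t$ is optimal, (3) shows that the resulting mode is $k_t$. If $x_t\notin X$, the path ends and this last choice is immaterial. Lemma 1(b) gives $\mathcal S\preceq\mathsf L$. ∎

One source of machines is a code that can be decoded from a finite window.

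**Definition 6.** Let $X$ be invariant. A *$K$-ary window code of precision $\delta$* consists of:

- a quantizer $u\mapsto[u]$ that selects one representative from each part of a finite partition of $U$;
- an encoder that assigns $k_t\in[1;K]$ to $(x_0,u_0,\dots,u_{t-1})$, with $k_0=1$;
- a length $M$ and a decoder $\mathrm{Dec}$ such that, with *letters* $\ell_t=(k_t,[u_t])$, every trajectory satisfies $|\mathrm{Dec}(\ell_{t-M}\cdots\ell_{t-1})-x_t|\le\delta$ for $t\ge M$.

**Proposition 2.** Such a code yields a machine with $K$ symbols, finite rank and precision $2\delta$.

*Proof.* Refine the quantizer so that quantizing the inputs moves the first $M$ states of any trajectory by at most $\delta$. The old letters are functions of the new ones, so this is still a window code.

The states of the machine are of two kinds: pairs $(x,w)$, with $x\in X$ and $w$ a word of fewer than $M$ letters, and words of exactly $M$ letters. The state $\iota(x)$ pairs $x$ with the empty word. The map $G_{k,u}$ appends $(k,[u])$, and once $M$ letters are present it keeps only the last $M$ letters.

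For a word $w$ of length $M$, put $e(w)=\mathrm{Dec}(w)$. Put $p_k(w)=0$ if $w$ followed by the symbol $k$ occurs in some encoded trajectory, and $p_k(w)=-3$ otherwise.

For a pair, let $e(x,w)$ be the state reached from $x$ under the quantized inputs in $w$. Let $Y(w,k)$ be the set of initial states of encoded trajectories that begin with $w$ followed by the symbol $k$. Put
$$p_k(x,w)=-\Lambda\min\{1,\operatorname{dist}(x,Y(w,k))\},$$
where the distance to the empty set is infinite. Choose $\Lambda>2M$ so large that moving an initial state by $3M/\Lambda$ within $X$ moves the first $M$ states by at most $\delta$.

There are finitely many observables of order below $M$, and all others are constant. They are continuous in $x$ and depend on $u$ only through $[u]$. The function $p\circ\iota$ is constant. This proves (M1). The symbols of the encoder have the maximal score $0$, which proves (M3).

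For (M2), take a run, and first let $t<M$ and $q_t=(x_0,w_t)$. A symbol does not depend on the current input, so
$$\textstyle\bigcup_lY(w\,(k,[u]),\,l)=Y(w,k)\quad\text{for every }u.$$
By admissibility and induction, $\operatorname{dist}(x_0,Y(w_t,k_t))\le2(t+1)/\Lambda$. Hence some encoded trajectory $x'$ starts within $3M/\Lambda$ of $x_0$ and begins with $w_t,k_t$. We may take its input at time $t$ to be $u_t$. Then $e(q_t)$ and $e(q_{t+1})$ are within $2\delta$ of $x'_t$ and $x'_{t+1}$, so $\xi=x'_t$ works. The case $t=M-1$ also shows that the word $q_M$ occurs in an encoded trajectory.

Now let $t\ge M$, and suppose that $q_t$ occurs in an encoded trajectory. The maximal score is then $0$, so admissibility implies that $q_t$ followed by $k_t$ occurs in one. Choose the input at that point to be $u_t$. Then $q_{t+1}$ occurs as the next window. Both windows are decoded within $\delta$, which proves (M2) and continues the induction. ∎

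## 4. The Number of Modes

We need block codes whose boundaries can be recognized. Let $K\ge2$, and consider the words
$$1^a\,2\,d_1\,2\,d_2\,2\cdots d_a\,2,\qquad d_i\in[1;K]^{a-1}.\tag{4}$$
They have length $T=a^2+a+1$, and there are $K^{a(a-1)}$ of them. For any $0<R<K$, this number exceeds $R^T$ when $a$ is large. In a concatenation, $1^a$ occurs only at the start of a word. So any $2T$ consecutive symbols reveal the word boundaries. We call the times $jT,\dots,(j+1)T-1$ *block $j$*.

### 4.1 Autonomous systems

Let $U$ be a singleton and $X$ be invariant. Let $s(T,\delta)$ be the largest number of orbits $(x_0,\dots,x_{T-1})$ in $X$ that are pairwise at distance at least $\delta$ in the maximum norm. The topological entropy is
$$h=\sup_{\delta>0}\ \limsup_{T\to\infty}\frac1T\log s(T,\delta).$$

**Theorem 1.** If $\mathcal S$ is autonomous and $X$ is invariant, then
$$e^h\le K^*(\mathcal S)\le\lfloor e^h\rfloor+1,$$
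with $K^*(\mathcal S)=\infty$ when $h=\infty$. Regular lifted systems suffice for the upper bound.

*Proof. Upper bound.* Let $e^h<R<K$ and $\delta>0$. Take $T$ so large that there are at least $R^T$ words (4) and $s(T,\delta)\le R^T$. A maximal $\delta$-separated family of orbits of length $T$ approximates every such orbit within $\delta$.

In block $j$, the encoder sends a word naming a member of this family that approximates the orbit on block $j+1$. It can do so because $x_0$ determines the future. At any time $t\ge2T$ in block $j+1$, the last $2T$ symbols contain block $j$ and reveal the position of $t$ within its block. This is a window code of precision $\delta$. Apply Propositions 2 and 1, and let $\delta\to0$.

*Lower bound.* Fix $\delta>0$ and put $c=\lfloor(1+2\operatorname{diam}X/\delta)^n\rfloor$. We first prove the following statement.

(**S**) For every $T$ there is $\varepsilon>0$ such that every convex set of $\varepsilon$-trajectories in $X^T$ is covered by $c$ open balls of radius $\delta$.

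Suppose (**S**) fails. Then for arbitrarily small $\varepsilon$ there are $c+1$ points of $X^T$, pairwise at distance at least $\delta$, whose convex hull consists of $\varepsilon$-trajectories. By compactness, there are $c+1$ such points whose convex hull consists of exact orbits.

The linear projection onto the initial state is injective on this hull, so the hull has dimension at most $n$. In a normed space of dimension at most $n$, comparing volumes of balls shows that a set of diameter at most $\operatorname{diam}X$ has at most $c$ points that are $\delta$-separated. This contradiction proves (**S**).

Now let $K=K^*(\mathcal S)<\infty$. Fix $T$, take $\varepsilon$ from (**S**), and take an $\varepsilon$-tight system with $K$ modes and margin $\eta$. Lift every orbit. The pairs $(x_0,y_1)$ form a bounded set. Split it into finitely many parts, say $N_0$, on which $x_0$ varies by at most $\delta$ and $y_1$ by at most $\eta$.

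Classify the orbits $x_0,\dots,x_{jT}$ by their part and their modes at times $1,\dots,jT-1$. There are at most $N_0K^{jT}$ classes. Within a class and for each $i<j$, Lemma 2 and (**S**) cover the segments $(x_{iT+1},\dots,x_{(i+1)T})$ by $c$ open balls of radius $\delta$. Therefore
$$s(jT+1,2\delta)\le N_0K^{jT}c^j.$$
Since $s(t,2\delta)$ is nondecreasing in $t$, its exponential growth rate is at most $\log K+(\log c)/T$. The number $c$ does not depend on $T$. Letting $T\to\infty$ and then $\delta\to0$ gives $h\le\log K$. ∎

### 4.2 Systems with inputs

With inputs, the encoder can no longer announce the future, and the threshold changes. Let $f$ be $C^1$ and $X$ be invariant. For nonempty compact $U'\subseteq U$, define
$$H(U')=\lim_{T\to\infty}\frac1T\max_{x\in X,\ \mathbf u\in(U')^T}\log{\det}^+Df^T_{\mathbf u}(x).$$
The limit exists because $\det^+$ is submultiplicative. For autonomous systems, this is the expansion rate that appears in the theory of restoration entropy (Matveev and Pogromsky, 2019; Kawan et al., 2021).

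The lower bound uses the following assumption.

**Assumption 1.** There is $\tau\ge1$ such that, for every $\mathbf u\in U^\tau$:

- (i) *Controllability.* At each $x\in X$, the Jacobian of $f^\tau_{\mathbf u}(x)$ with respect to $\mathbf u$ has rank $n$.
- (ii) *Curvature.* There is no nondegenerate segment in $X$ on which $f^1_{\mathbf u},\dots,f^\tau_{\mathbf u}$ are all affine.

**Theorem 2.** Let $f$ be $C^1$ and $X$ be invariant.

(a) $K^*(\mathcal S)\le\lfloor e^{H(U)}\rfloor+1$, and regular lifted systems suffice.

(b) Under Assumption 1, $K^*(\mathcal S)\ge e^{H(U')}$ for every nonempty compact $U'\subset\operatorname{int}U$.

(c) Under Assumption 1, if $U$ is convex and $0\in\operatorname{int}U$, then for all but countably many $r\in(0,1]$,
$$e^{H(rU)}\le K^*(X,rU,f)\le\lfloor e^{H(rU)}\rfloor+1.$$

*Proof of (a).* For any matrix $B$, a translate of $B\mathbb B\oplus2\mathbb B$ contains at most $c_n\det^+B$ integer points, where $c_n=(8\sqrt n)^n$. Indeed, the unit cubes centered at these points lie in a rotated box with half-sides $\sqrt n(\sigma_i+3)$.

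Let $e^{H(U)}<R<K$. Choose $T$ so that there are at least $R^T$ words (4) and $3c_n\det^+Df^T_{\mathbf u}(x)\le R^T$ on $X\times U^T$. Let $\xi_j$ be a point of $\gamma\mathbb Z^n$ nearest to $x_{jT}$.

Take $\gamma$ small, and then take the input quantizer fine. By uniform differentiability, two trajectories with the same $\xi_j$ and the same quantized inputs in block $j$ then satisfy
$$\big|x'_{(j+1)T}-x_{(j+1)T}-Df^T_{\mathbf u}(x_{jT})(x'_{jT}-x_{jT})\big|\le\gamma.$$
So $\xi_j$ and those quantized inputs determine a list of at most $R^T/3$ possible values of $\xi_{j+1}$.

The word sent in block $j+1$ encodes the position of $\xi_{j+1}$ in this list, together with one auxiliary symbol from $\{0,1,\#\}$. Block $0$ uses a dummy position. Choose $b$ so that $b-1$ bits can name any possible lattice point. The auxiliary symbols of blocks $ib,\dots,(i+1)b-1$ spell $\#$ followed by the name of $\xi_{ib}$. This encoder is causal.

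A window of $(2b+2)T$ letters contains one complete name. Starting from that lattice point, the decoder recovers $\xi_j$ for the last complete block $j$. It then applies $f$ with the quantized inputs for fewer than $2T$ steps. Since $T$ is fixed, the error is below any prescribed $\delta$ when $\gamma$ is small and the quantizer is fine. Propositions 2 and 1 complete the proof of (a).

*Proof of (b).* Let $K=K^*(\mathcal S)$.

*Step 1: the modes determine the state.* For every $\delta>0$ there is $\varepsilon>0$ with the following property. If two trajectories of $\tau$ steps in $X$ have the same inputs, and all their convex combinations are $\varepsilon$-trajectories, then their final states are within $\delta$. Otherwise, compactness gives two distinct trajectories whose convex combinations are all exact trajectories, contradicting (ii).

Take an $\varepsilon$-tight system with $K$ modes and margin $\eta$, and let $t>\tau$. Suppose that two trajectories have the same inputs before $t$, lifts within $\eta$ at time $1$, and the same modes at times $1,\dots,t-1$. By Lemma 2,
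$$|x_t-x'_t|\le\delta.\tag{5}$$

*Step 2: periodic trajectories.* Suppose that $f^p_{\bar{\mathbf u}}(\bar x)=\bar x$, where $\bar x\in X$, $p>\tau$ and $\bar{\mathbf u}\in(\operatorname{int}U)^p$. Let $M=Df^p_{\bar{\mathbf u}}(\bar x)$, and let $\Delta$ be the product of the moduli of its eigenvalues outside the closed unit disc. We show that
$$K^p\ge\Delta.\tag{6}$$

We may assume $\Delta>1$. By (i), varying the inputs takes $\bar x$ onto a neighborhood of $\bar x$, so $\bar x\in\operatorname{int}X$. The implicit function theorem also gives a continuous map $x\mapsto\mathbf u(x)\in U^p$, defined near $\bar x$, with $f^p_{\mathbf u(x)}(x)=\bar x$ and $\mathbf u(\bar x)=\bar{\mathbf u}$.

Let $E_+$ be the spectral subspace of $M$ for the eigenvalues of modulus greater than $1$, and let $E_-$ be the complementary one. Choose Euclidean norms on them, and numbers $1<\nu<\lambda$, such that $\|Ma\|\ge\lambda\|a\|$ on $E_+$ and $\|Mb\|\le\nu\|b\|$ on $E_-$. On $\mathbb R^n$, use the maximum of these two norms. Fix $0<\gamma<\min\{1,(\lambda-\nu)/2\}$. Choose a convex neighborhood of $(\bar x,\bar{\mathbf u})$ on which $\|Df^p_{\mathbf u}(x)-M\|\le\gamma$.

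Take a small $\delta$ and the lifted system from Step 1. Start trajectories from a small ball $\Omega$ around $\bar x$ in $\bar x+E_+$, with first inputs $\bar{\mathbf u}$. Split $\Omega$ into $N_0$ parts on which $y_1$ varies by at most $\eta$. A *class at stage $j$* consists of the initial states with the same part and the same modes at times $1,\dots,jp-1$. There are at most $N_0K^{jp}$ such classes.

Choose the later inputs recursively. In each class at stage $j$, pick one member, with state $\hat x$ at time $jp$, and apply $\mathbf u(\hat x)$ to the whole class. The members of a class have received the same inputs, so by (5) they are within $\delta$ of $\hat x$. At time $(j+1)p$ they are therefore within $L\delta$ of $\bar x$, where $L$ is a common Lipschitz constant of the maps $f^p_{\mathbf u}$ on $X$. If $\delta$ and $\Omega$ are small, this recursion continues forever within the chosen neighborhood.

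Take two members of a class at stage $j$. For $i\le j$, write their difference at time $ip$ as $d_i=a_i+b_i$, with $a_i\in E_+$ and $b_i\in E_-$. Then $b_0=0$ and $\|d_{i+1}-Md_i\|\le\gamma\|d_i\|$ for $i<j$. Since $\nu+\gamma<\lambda-\gamma$, induction gives $\|b_i\|\le\|a_i\|$. Writing $M_+$ for the restriction of $M$ to $E_+$, we obtain
$$\|a_i\|\le(1-\gamma)^{-1}\|M_+^{-1}a_{i+1}\|.$$

Let $Z_i$ be the projection onto $E_+$ of the states of this class at time $ip$. The last inequality shows that $Z_i$ is the image of $M_+^{-1}Z_{i+1}$ under a $(1-\gamma)^{-1}$-Lipschitz map. In outer Lebesgue measure on $E_+$,
$$\operatorname{vol}Z_i\le(1-\gamma)^{-n}\Delta^{-1}\operatorname{vol}Z_{i+1}.$$
The sets $Z_j$ lie in a fixed bounded set. Summing over the classes gives, for all $j$,
$$0<\operatorname{vol}\Omega\le\text{const}\cdot\big(K^p(1-\gamma)^{-n}\Delta^{-1}\big)^j.$$
Hence $K^p\ge(1-\gamma)^n\Delta$. Letting $\gamma\to0$ proves (6).

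*Step 3.* By Lemma 3 in the Appendix, (6) for all such periodic trajectories implies $\log K\ge H(U')$.

*Proof of (c).* The function $r\mapsto H(rU)$ is nondecreasing, so it is left-continuous outside a countable set. At a point $r$ of left continuity, apply (a) and (b) to $(X,rU,f)$, with $U'=r'U$ and $r'\uparrow r$. ∎

## 5. Small Lifted Systems for Polynomial Dynamics

The constructions of Section 4 store whole windows of letters, so their dimension is large. We now allow slightly more modes and obtain a small total size. The set $X$ need not be invariant.

**Theorem 3.** Let $f$ be polynomial. There is a constant $c$ such that, for all small $\varepsilon>0$, there is a regular $\varepsilon$-tight lifted system with
$$\text{at most }(\log1/\varepsilon)^c\text{ modes}\quad\text{and}\quad\text{dimension at most }\exp\big(c(\log\log1/\varepsilon)^3\big).$$
Its lifting is polynomial in $x$, and its matrices and box centers are polynomial in $u$, all of degree at most $\exp(c(\log\log1/\varepsilon)^2)$.

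In particular, the model has $\exp(O((\log\log1/\varepsilon)^3))$ real coefficients.

The proof uses a cascade of quantized observers. Each observer linearizes $f$ at the estimate of the previous one, which squares the accuracy. Each is also replaced periodically by a fresh copy, which bounds the memory and the polynomial degrees.

*Proof.* Rescale so that $X\subseteq\frac14\mathbb B$. Let $d\ge1$ bound the degree of $f$, and put
$$\mathcal N_u(a,b)=f(a,u)+D_xf(a,u)(b-a).$$
Choose $L\ge1$ such that $|D_xf(a,u)|\le L$ and $|f(b,u)-\mathcal N_u(a,b)|\le L|b-a|^2$ for $a,b\in\mathbb B$ and $u\in U$. Let $\kappa\le1/(8L)$ be the reciprocal of an integer, and let $\mathcal D=\kappa\mathbb Z^n\cap\mathbb B$ be the set of *digits*. Fix $J\ge2$ and put
$$T_j=2^j,\qquad r_j=2^{-T_j}\quad(0\le j\le J),\qquad\delta=r_J.$$
Then $r_j=r_{j-1}^2$ and $X\oplus3\delta\mathbb B\subseteq\frac12\mathbb B$.

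*The machine.* A state consists of a clock $i\in\mathbb Z/T_J\mathbb Z$ and registers $\alpha_j,\beta_j\in\mathbb R^n$ for the levels $j\in[1;J]$. There is also a constant register $\alpha_0=0$. Each register $\zeta$ has a *radius* $s_\zeta$, equal to $r_j$ for $\alpha_j$ and to $2^{-(i\bmod T_j)}$ for $\beta_j$. The estimate is $e=\alpha_J$. The state $\iota(x)$ has $i=0$, $\alpha_j=x$ and $\beta_j=0$ for $j\ge1$.

A symbol consists of a clock label $i'$, a digit $v$, and one digit $a_\zeta$ for each register. Thus $K=T_J|\mathcal D|^{2J+2}$. Number the symbols with $v=0$ first. The score, which does not depend on $v$, is
$$p_k=-3\cdot\mathbf 1_{i'\ne i}-\frac4{\kappa^2}\sum_\zeta\Big\|a_\zeta-\frac{e-\zeta}{s_\zeta}\Big\|_2^2.$$

A transition sets the clock to $i'+1$. If $i'\ne i$, it sets all registers to zero. Otherwise, put $\bar\zeta=\zeta+s_\zeta a_\zeta+\delta v$ and
$$(\alpha_j^+,\beta_j^+)=\begin{cases}\big(\mathcal N_u(\bar\alpha_{j-1},\bar\beta_j),\ 0\big)&\text{if }T_j\text{ divides }i+1,\\[2pt]\big(\mathcal N_u(\bar\alpha_{j-1},\bar\alpha_j),\ \mathcal N_u(\bar\alpha_{j-1},\bar\beta_j)\big)&\text{otherwise.}\end{cases}$$

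*Condition (M2).* We show that along a run, as long as $e$ stays in $\frac12\mathbb B$,
$$|e-\zeta|\le s_\zeta\quad\text{for every register }\zeta.\tag{7}$$
This holds initially. Assume it holds at the current state, and take an admissible symbol. Its clock label is correct. Each coordinate of $(e-\zeta)/s_\zeta$ is within $\kappa/2$ of a digit coordinate. So each squared coordinate error in the score is at most $\kappa^2/4+\kappa^2/2\le\kappa^2$.

With $\xi=e+\delta v$, this gives $|\bar\zeta-\xi|\le\kappa s_\zeta$, and all these points lie in $\mathbb B$. A register $\zeta$ of level $j\ge1$ has $s_\zeta\ge r_j$, so
$$|\mathcal N_u(\bar\alpha_{j-1},\bar\zeta)-f(\xi,u)|\le L\kappa s_\zeta+L\kappa^2r_{j-1}^2\le\tfrac14s_\zeta.$$
The register that receives this value has a new radius $s^+\ge\max(s_\zeta/2,\delta)$. Its value is thus within $s^+/2$ of $f(\xi,u)$. In particular,
$$|e^+-f(\xi,u)|\le\delta/2.\tag{8}$$
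The triangle inequality gives (7) for these registers at the next time. The remaining registers are zero and have radius at least $\frac12$, so (7) holds for them if $e^+\in\frac12\mathbb B$. Finally, (8) and $|\xi-e|\le\delta$ give (M2).

*Condition (M3).* Suppose $x_t\in X$ and $|x_t-e|\le\delta$. Choose the smallest optimal symbol whose digit $v$ is nearest to $(x_t-e)/\delta$. Then $|x_t-\xi|\le\kappa\delta$, and (8) gives
$$|x_{t+1}-e^+|\le L\kappa\delta+\delta/2\le\delta.$$
At time $0$ we have $v=0$, so this rule selects the smallest optimal symbol.

*Condition (M1).* Fix an initial clock and an arbitrary sequence of symbols. The later registers are polynomials in the initial registers and the inputs. After a wrong clock label, they no longer depend on the initial registers.

If all labels are correct, suppose that $\alpha_{j-1}$ is independent of the initial registers from some time on. Then so is $\beta_j$ from its next reset, and so is $\alpha_j$ after $T_j$ more steps. Hence all registers are independent of the initial ones after $\sum_j2T_j\le4T_J$ steps. The clock forgets its initial value in one step. So all observables of order at least $4T_J+1$ are constant.

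Next, we bound the degrees at level $j$ by a number $D_j$, starting with $D_0=1$. The map $\mathcal N_u(a,b)$ is affine in $b$, with coefficients of degree at most $d$ in $(a,u)$. One update therefore raises the degree of a value at level $j$ by at most $dD_{j-1}$. Every such value is at most $2T_j$ updates away from zero or from an initial register. We can thus take
$$D_j=1+2dT_jD_{j-1}\le3d\,2^jD_{j-1},$$
which gives $D_J=e^{O(J^2)}$.

For each clock value, every observable is a polynomial of degree at most $2D_J$ in $2nJ$ variables. The rank is therefore at most
$$T_J(2D_J+1)^{2nJ}=e^{O(J^3)}.$$
The remaining requirements of (M1) hold because the functions involved are polynomial.

*Conclusion.* Apply Proposition 1 with $\tilde\phi=\phi\circ\iota$, which has degree at most $2D_J$. Evaluating (2) at $N+1$ states shows that $\hat A_k(u)$ and $b_k(u)$ are polynomials of degree at most $2D_J$. The lifted system is $4(1+L)2^{-2^J}$-tight and has $e^{O(J)}$ modes. It remains to take $J=\log_2\log(1/\varepsilon)+O(1)$. ∎

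## 6. Examples and Discussion

**Neither ingredient suffices alone.** Suppose that, for some $u$, the map $f(\cdot,u)$ is $C^2$ and not affine on $X$. Then one of its components has a second derivative bounded away from zero along some segment in $X$. In an unlifted $\varepsilon$-tight model, $f(\cdot,u)$ is within $\varepsilon$ of an affine map on the part of each cell in $X$. Each cell therefore meets the segment in an interval of length $O(\sqrt\varepsilon)$, so $K=\Omega(\varepsilon^{-1/2})$.

For example, take $f(x)=4x(1-x)$ on $[0,1]$, which has $h=\log2$. Hybridization needs $\Omega(\varepsilon^{-1/2})$ modes, and a single mode fails for small $\varepsilon$ in every dimension. With lifting, three modes suffice at every precision.

**Small inputs can raise the threshold.** Let $f(x,u)=\tanh(\lambda x)+u$ on $X=[-2,2]$, where $\lambda>1$ is not an integer. For $U=\{0\}$ the map is increasing, so $h=0$ and $K^*\le2$. For $U=[-r,r]$ with $0<r\le1$, Assumption 1 holds with $\tau=1$, and $H(\{0\})=H(U)=\log\lambda$. Hence $K^*=\lceil\lambda\rceil$, however small $r$ is.

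This example also explains the input dependence in Definition 3. Suppose the modes had the form $A_ky+B_ku\oplus W_k$ on fixed convex cells. Fix $x_0=0$, $u_1=0$ and one disturbance value per mode. As $u_0$ varies, $y_1$ moves along a segment, so the output at time $2$ is piecewise affine in $u_0$ with at most $K$ pieces. It must be within $(1+\lambda)\varepsilon$ of $\tanh(\lambda u_0)$, which again forces $K=\Omega(\varepsilon^{-1/2})$.

**The margin cannot be dropped.** If $\eta=0$ were allowed, three modes would suffice for every continuous $f:[0,1]\to[0,1]$, whatever its entropy. Let $\pi$ round to a finite $\delta$-net of $[0,1]$, and let $\chi(x)$ be the indicator vector of $\pi(x)$. Use the state $(x,\mu,a,b,\nu,\theta)$, with $\theta\in\mathbb R^2$, and the lifting
$$\psi(x)=\big(x,\chi(x),f(x),f(x)^2,\chi(f(x)),0\big).$$
In the cell $\theta\ge0$, the disturbance selects a finitely supported probability measure $m$ on $[0,1]$, and
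$$(x,\mu)^+=(a,\nu),\quad(a,b,\nu)^+=\int(f,f^2,\chi\circ f)\,dm,\quad\theta^+=\Big(\int\xi\,dm-a,\ b-\int\xi^2dm\Big),$$
where $f^2$ is the pointwise square. This is an affine mode with a bounded convex disturbance set.

From $\psi(x)$, the condition $\theta^+\ge0$ holds exactly when $m$ is the point mass at $f(x)$, and the next state is then $\psi(f(x))$. Split the complement of $\{\theta\ge0\}$ into two convex cells. In both, keep $\theta$ fixed, update $\mu$ by the matrix of $\pi\circ f$ on the net, and output the net point that $\mu^+$ indicates. Lemma 1 gives $\mathcal S\preceq\mathsf L\preceq\mathcal S^{\delta+\omega(\delta)}$. The margin excludes such reliance on exact equalities.

## 7. Conclusion and Future Directions

Lifting can replace all but a bounded part of a hybridization. For autonomous systems on compact convex invariant sets, topological entropy determines the number of modes that must remain, up to one when $e^h$ is an integer. Under the assumptions of Theorem 2, the maximal expansion rate plays the same role for control systems. For polynomial dynamics, combining lifting and partitioning gives tight models whose size grows more slowly than every power of $1/\varepsilon$.

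Several questions remain. The constructions use cells in the lifted space and general refinement maps, and we do not know the threshold when the refinement map must be $\psi^{-1}$. Theorem 3 counts real coefficients, and it does not bound the margin, the conditioning, or the cost of synthesis on the lifted model. It is also open whether one model can have both the minimal number of modes and polylogarithmic dimension.

## Appendix A. Approximation of $H$ by Periodic Trajectories

The argument follows the periodic approximation ideas of Morris (2012) and Kawan (2013). It uses two published results.

- *Schreiber (1998).* For a continuous map of a compact metric space and a subadditive sequence of continuous functions $\varphi_T$, the limit of $\frac1T\max\varphi_T$ equals the supremum, over ergodic invariant probability measures $\mu$, of $\lim\frac1T\int\varphi_T\,d\mu$.
- *Froyland et al. (2010).* A bounded measurable cocycle of possibly singular matrices over an invertible ergodic system has, almost everywhere, a measurable equivariant splitting into Lyapunov subspaces. The nonzero vectors of each subspace grow at the corresponding Lyapunov exponent.

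**Lemma 3.** Let $f$ be $C^1$, let $X$ be invariant, and let Assumption 1(i) hold. Suppose that $K\ge1$ satisfies (6) for every periodic trajectory in $X$ with period greater than $\tau$ and inputs in $\operatorname{int}U$. Then $\log K\ge H(U')$ for every nonempty compact $U'\subset\operatorname{int}U$.

*Proof.* Apply the first result to the shift $\sigma$ on the compact space of trajectories with inputs in $U'$, with $\varphi_T=\log\det^+Df^T_{\mathbf u}(x_0)$. It shows that $H(U')$ is the supremum, over ergodic measures, of the sum $\Lambda$ of the positive Lyapunov exponents. It suffices to prove $\log K\ge\Lambda$ for an ergodic measure with $r\ge1$ positive exponents, counted with multiplicity.

Pass to the natural extension, whose points $z$ are two-sided trajectories. The exterior power cocycle $\mathcal A=\wedge^rD_xf$ has top exponent $\Lambda$, and this exponent is simple. The second result gives an equivariant line, spanned by a unit vector $v(z)$, that grows at rate $\Lambda$. It also gives a complement $E(z)$ that grows at a strictly smaller rate.

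By Poincaré recurrence, for almost every $z$ there are times $T_i\to\infty$ such that $x_{T_i}\to x_0$ and the line of $v(\sigma^{T_i}z)$ converges to that of $v(z)$. Fix such a $z$, put $z'=\sigma^\tau z$, and let $M_i=\mathcal A^{T_i-\tau}(z')$. There are scalars $c_i$, with $|c_i|=e^{(\Lambda+o(1))T_i}$, such that $M_iv(z')/c_i\to v(z)$. Hence $M_i/c_i\to R$, where $Rv(z')=v(z)$ and $R$ vanishes on $E(z')$.

By Assumption 1(i) and the implicit function theorem, for large $i$ there are $\tau$ inputs in $\operatorname{int}U$ that steer $x_{T_i}$ exactly to $x_\tau$. They can be chosen to converge to $(u_0,\dots,u_{\tau-1})$. Appending these steps to $x_\tau,\dots,x_{T_i}$ gives a trajectory of period $T_i$.

The $r$-th exterior power of its Jacobian over one period is $B_iM_i$, where $B_i\to\mathcal A^\tau(z)$. Therefore $B_iM_i/c_i\to\mathcal A^\tau(z)R$. This limit has the eigenvector $v(z')$ with a nonzero eigenvalue. By continuity of the spectral radius, $B_iM_i$ has spectral radius at least a positive constant times $|c_i|$ for large $i$.

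That spectral radius is a product of $r$ eigenvalue moduli of the Jacobian, so it is at most the number $\Delta$ in (6). Thus $K^{T_i}\ge e^{(\Lambda+o(1))T_i}$, which gives $\log K\ge\Lambda$. ∎
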